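# On the Accuracy of Quadratic and Polynomial Scalarization of Vector Optimization Problems in Banach Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic regularization of Kogut and Manzo keeps the ordering cone in the constraints. We ask how accurately efficient solutions can be located if this constraint is removed and one minimizes an increasing polynomial of degree $d$ of the objective. The objective takes values in an order interval $[0,\zeta]$ of a Banach lattice, and no convexity is assumed. The error is the violation of the removed constraint. In $L^p(\Omega)$, $1\le p<\infty$, the optimal worst-case error is given exactly by an extremal problem in one variable. It equals $\|\zeta\|/4$ for quadratic scalarization in $L^2$, and in general it has order $\|\zeta\|\min\{1,p/d\}^2$. For $n\ge2$ criteria with values in $[0,1]$ and the maximum norm, its order is $\min\{1,(\log n)/d\}^2$. The error tends to zero on every order interval if and only if the cone is Daniell. In dimension at least two, its supremum over $\|\zeta\|=1$ has order $d^{-2}$ if the lattice has finite cotype, and equals $1$ for every $d$ otherwise.

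**Keywords:** vector optimization; quadratic scalarization; increasing polynomials; non-solid cones; Daniell cones

**AMS Subject Classification:** 90C29; 90C48; 46B42; 41A17

## 1. Introduction

The aim of this paper is to determine how well the efficient set of a nonconvex vector optimization problem can be approximated by minimizing a quadratic, or more generally a polynomial, function of the objective. The question comes from the work of Kogut and Manzo [1]. They consider an epi-lower semicontinuous mapping $f:X_{ad}\to Y$, where the ordering cone $\Lambda$ of $Y$ may have empty interior, and pass to the Pascoletti–Serafini problem [2]

$$\text{Minimize }\gamma\ \text{ subject to } x\in X_{ad},\quad f(x)\le\eta+\gamma\zeta. \tag{1}$$

An efficient solution $x^0$ is recovered with $\eta=f(x^0)$ and $\gamma=0$. A change of variables then turns the cost into a squared norm. However, the resulting quadratic problem still contains the cone constraint, which has no Slater point when $\Lambda$ is non-solid. We remove this constraint and study

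$$\text{Minimize } P(f(x))\ \text{ subject to } x\in X_{ad}, \tag{2}$$

where $P$ is an increasing polynomial of degree at most $d$, chosen according to $\eta$.

Throughout, $Y$ is a Banach lattice and $f$ is order bounded. After a translation, its values lie in an interval $[0,\zeta]$. We denote by $\varepsilon_d(Y,\zeta)$ the best worst-case bound on the violation $\|(f(x)-\eta)^+\|$ that (2) provides (Definition 2.2). Our results are as follows.

- For $Y=L^p(\Omega)$, with $\Omega\subset\mathbb R^N$ open and $1\le p<\infty$, we give an exact formula for $\varepsilon_d$ (Theorem 5.1). In particular,
$$\varepsilon_2(Y,\zeta)=\frac{p}{p+2}\Big(\frac{2}{p+2}\Big)^{2/p}\|\zeta\|,\qquad \varepsilon_d(Y,\zeta)\asymp\min\{1,p/d\}^2\,\|\zeta\|.$$
For $p>1$, sequentially compact $X_{ad}$ and epi-lower semicontinuous $f$, explicit convex polynomials yield efficient solutions whose values converge in norm to any prescribed efficient value (Theorem 4.2).
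- For $n\ge 2$ criteria, the unit cube and the maximum norm, $\varepsilon_d\asymp\min\{1,(\log n)/d\}^2$ (Theorem 6.1).
- The error tends to zero for every $\zeta$ if and only if $\Lambda$ is Daniell (Theorem 6.3). If $\dim Y\ge2$, its supremum over $\|\zeta\|=1$ is either of order $d^{-2}$ or identically $1$ (Theorem 6.4).

Here $\asymp$ hides absolute constants only. Thus the non-solid cones of the spaces $L^p$ are favourable to (2), whereas for the solid cone of $L^\infty$ and $\zeta=1$ no polynomial improves on the trivial bound. The results concern accuracy only: the problem (2) is in general nonconvex in $x$.

Earlier work deals with particular families of functions and finitely many criteria. Fliege [3] uses quadratic scalarizations for convex problems, and Li [4] convexifies a frontier by taking powers. Tight multiplicative guarantees are known for weighted sums [5] and for weighted norms [6]. Neussel and Stein [7] estimate the norm exponent needed to approximate properly efficient points. Weighted sums of $d$-th powers have error of order at least $\min\{1,(\log n)/d\}$ (Remark 2), so Theorem 6.1 squares this error. We know of no earlier determination of the optimal error over all increasing polynomials of a given degree $d\ge2$.

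Several ideas are borrowed. The degree $\varepsilon^{-1/2}\log n$ appears in the representation of a disjunction of thresholds by a sum of Chebyshev polynomials [8, Corollary 4.1]. Those polynomials are not increasing, so they do not serve for (2). Symmetrization and dual measures are standard tools for degree lower bounds [9], and the one-variable duality in Theorem 5.1 is of classical moment type [10].

## 2. Notation and Preliminaries

Let $X$ be a Banach space with a Hausdorff topology $\sigma$, and let $X_{ad}\subset X$ be nonempty. Let $Y$ be a real Banach lattice with positive cone $\Lambda$ and weak topology $\tau$. Fix $\zeta\in\Lambda\setminus\{0\}$. The following notions are those of [1], specialized to mappings $f:X_{ad}\to[0,\zeta]$.

**Definition 2.1:** A point $x^0\in X_{ad}$ is *$(\Lambda,\tau)$-efficient* if $f(x^0)$ is a minimal element of $\operatorname{cl}_\tau f(X_{ad})$. The mapping $f$ is *epi-lower semicontinuous* (epi-l.s.c.) if $x_k\xrightarrow{\sigma}x$ and $f(x_k)\xrightarrow{\tau}y$ imply $f(x)\le y$.

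Let $Y_\zeta=\bigcup_{t>0}[-t\zeta,t\zeta]$. By Kakutani's theorem, we identify $Y_\zeta$ with a lattice $C(\mathcal K)$, $\mathcal K$ compact, so that $\zeta=1$. A *polynomial of degree at most $d$* is a function $P:Y_\zeta\to\mathbb R$ whose restriction to every finite-dimensional subspace is such a polynomial. It need not extend to $Y$. Let $\mathcal P_d$ be the set of these polynomials that are increasing on $[0,\zeta]$, that is, $P(y)\le P(z)$ for $0\le y\le z\le\zeta$. If the inequality is strict whenever $y\neq z$, we call $P$ *strictly increasing*.

**Definition 2.2:** For $P\in\mathcal P_d$ and $\eta\in[0,\zeta]$, put
$$\rho(P,\eta)=\sup\{\|(y-\eta)^+\| : y\in[0,\zeta],\ P(y)\le P(\eta)\}.$$
The *errors of degree $d$* are
$$\varepsilon_d(Y,\zeta)=\sup_{\eta\in[0,\zeta]}\ \inf_{P\in\mathcal P_d}\rho(P,\eta),\qquad E_d(Y)=\sup_{\zeta\in\Lambda,\ \|\zeta\|=1}\varepsilon_d(Y,\zeta).$$

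Clearly $\varepsilon_d(Y,\zeta)\le\|\zeta\|$, and $\varepsilon_d$ is positively homogeneous in $\zeta$. Note that $\|(y-\eta)^+\|=\operatorname{dist}(y,\eta-\Lambda)$. If the constraint $f(x)\le\eta$ is feasible, then every solution of (2) violates it by at most $\rho(P,\eta)$.

All our lower bounds come from the following objects. An *obstruction of degree $d$* is a pair $(\eta,S)$, with $\eta\in[0,\zeta]$ and $S\subset[0,\zeta]$ finite and nonempty, such that $\min_SP\le P(\eta)$ for every $P\in\mathcal P_d$. Its *size* is $\min_{y\in S}\|(y-\eta)^+\|$, and $\varepsilon_d(Y,\zeta)$ is at least this size. The next statement shows that such bounds persist when $P$ is chosen with full knowledge of the problem.

**Proposition 2.3:** *Suppose there is an obstruction of degree $d$ and size greater than $r>0$. Then there are a problem with finite $X_{ad}$ and values in $[0,\zeta]$, and an efficient solution $x^0$, such that for every strictly increasing $P\in\mathcal P_d$, every solution $x$ of (2) satisfies $\|(f(x)-f(x^0))^+\|>r$.*

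**Proof:** Since the size is positive, $\eta\ne\zeta$. Put $\eta'=\eta+t(\zeta-\eta)$, with $t>0$ so small that $\|(y-\eta')^+\|>r$ on $S$. Take a problem with $f(X_{ad})=S\cup\{\eta'\}$ and $f(x^0)=\eta'$. Then $x^0$ is efficient. Moreover $\min_SP\le P(\eta)<P(\eta')$, so all minimizers have their values in $S$. □

We call $\Lambda$ *Daniell* if every decreasing net that is bounded below converges. By Dini's theorem, weak and norm convergence give the same notion, and it is equivalent to order continuity of the norm. We use three groups of known facts.

**(F1)** [11, Section 4.1] If $\Lambda$ is Daniell, then for all $\zeta\in\Lambda$ and $\delta>0$ there is a positive $\varphi\in Y^*$ with $\|y\|\le\varphi(y)+\delta$ on $[0,\zeta]$. (This follows from the usual formulation: $(|\psi|-\varphi)^+(\zeta)\le\delta$ for all $\psi$ in the dual unit ball.) If $\Lambda$ is not Daniell, then some interval $[0,\zeta]$ contains an infinite disjoint sequence with norms bounded away from zero.

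**(F2)** [12, Section 1.f] The lattice $Y$ has finite cotype if and only if it is $q$-concave for some $q<\infty$, that is, for some $M\ge 1$ and all finite families,
$$\Big(\sum\|y_i\|^q\Big)^{1/q}\le M\Big\|\Big(\sum|y_i|^q\Big)^{1/q}\Big\|.$$
Otherwise, for all $n$ and $\delta>0$ there are disjoint $\zeta_1,\dots,\zeta_n\in\Lambda$ with $\|\zeta_i\|\ge1$ and $\|\sum\zeta_i\|\le1+\delta$.

**(F3)** [13, Section 5.1] If $\deg g\le d$ and $|g|\le1$ on $[-1,1]$, then $|g'|\le d^2$ on $[-1,1]$ (Markov), and $|g(s)|\le T_d(s)\le(2s)^d$ for $s\ge1$ (Chebyshev). Here $T_d(\cosh u)=\cosh du$.

## 3. Increasing Polynomials on the Cube

Let $\mathcal G_d^n$ be the set of polynomials on $\mathbb R^n$ of degree at most $d$ that are increasing on $[0,1]^n$, and let $\mathcal G_d=\mathcal G_d^1$. We write $\mathbf e_i$ for the unit vectors and $\mathbf 1$ for their sum.

If $\zeta_1,\dots,\zeta_n\in[0,\zeta]$ are disjoint, then $\sum\zeta_i\le\zeta$. Hence, for $P\in\mathcal P_d$, the function $Q(s)=P(\sum s_i\zeta_i)$ belongs to $\mathcal G_d^n$. Moreover,

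$$\Big(\sum s_i\zeta_i-a\sum\zeta_i\Big)^+=\sum(s_i-a)^+\zeta_i. \tag{3}$$

This is how inequalities on the cube produce obstructions in $Y$.

**Definition 3.1:** A finitely supported probability measure $\nu$ on $[0,1]$ is *$d$-subordinate to $a\in[0,1]$* if $\int g\,d\nu\le g(a)$ for all $g\in\mathcal G_d$.

For such a measure, integration in one variable at a time gives

$$\int Q\,d\nu^{\otimes n}\le Q(a\mathbf 1)\qquad\forall\,Q\in\mathcal G^n_d. \tag{4}$$

**Lemma 3.2:** *Let $0<a\le b\le1$, write $b=a\cosh^2u$ with $u\ge0$, and put $\theta=\cosh^{-2}(du)\ge e^{-2du}$. Then*

$$g(b)-g(0)\le\theta^{-1}\big(g(a)-g(0)\big)\qquad\forall\,g\in\mathcal G_d. \tag{5}$$

*Equivalently, $\theta\delta_b+(1-\theta)\delta_0$ is $d$-subordinate to $a$.*

**Proof:** If $g(a)=g(0)$, then $g$ is constant. Otherwise normalize $g(0)=0$, $g(a)=1$. Then $|2g-1|\le1$ on $[0,a]$, and (F3) gives $2g(b)-1\le T_d(2b/a-1)=\cosh 2du$. □

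Inequality (4) only controls an average. The next lemma shows that a set of small probability cannot be responsible for it.

**Lemma 3.3:** *Let $\nu$ be $d$-subordinate to $a$, with support $A$ and smallest atom of mass $\lambda$. If $G\subset A^n$ satisfies*
$$\nu^{\otimes n}(A^n\setminus G)<\tfrac12(1+n/\lambda)^{-d},$$
*then $\min_GQ\le Q(a\mathbf 1)$ for every $Q\in\mathcal G_d^n$.*

**Proof:** Put $R=Q-Q(a\mathbf 1)$, and take all norms with respect to $\nu^{\otimes n}$. Let $\varphi_0=1,\varphi_1,\dots$ be an orthonormal basis of $L^2(\nu)$. Then $\sum_j\varphi_j(s)^2=1/\nu(\{s\})\le1/\lambda$ on $A$.

Every monomial of $R$ involves at most $d$ variables. So $R$ lies in the span of the orthonormal products $\prod_i\varphi_{j_i}(s_i)$ with at most $d$ nonzero indices. The sum of the squares of these products is at most
$$\sum_{k\le d}\binom nk\lambda^{-k}\le K:=(1+n/\lambda)^d.$$
By the Cauchy–Schwarz inequality, $\|R\|_\infty^2\le K\|R\|_2^2\le K\|R\|_\infty\|R\|_1$. Thus $\|R\|_\infty\le K\|R\|_1$.

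Suppose that $R>0$ on $G$, so that $\|R\|_1>0$. By (4),
$$\|R\|_1\le2\int R^-\,d\nu^{\otimes n}\le2K\|R\|_1\,\nu^{\otimes n}(A^n\setminus G)<\|R\|_1,$$
which is impossible. □

Lemma 3.3 is useful when $n$ is large compared with $d$. The following result holds for all $n\ge2$ and $d\geq 1$.

**Theorem 3.4:** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $d\ge1$, $\alpha=c\min\{1,(\log n)/d\}^2$ and $a=\frac12-\alpha$. Then*
$$\min_iQ(\tfrac12\mathbf e_i)\le Q(a\mathbf 1)\qquad\forall\,Q\in\mathcal G^n_d.$$

**Proof:** We take $c\le1/64$ and fix its value at the end. Suppose the inequality fails for some $Q$. After averaging over permutations of the variables and subtracting a constant, we may assume that $Q$ is symmetric, that $Q(a\mathbf 1)=0$, and that $Q>0$ at every point of the cube with a coordinate at least $\frac12$.

Put $\psi(s,t)=Q(s,t,0,\dots,0)$ and normalize $\psi(\frac12,\frac12)=1$. By symmetry, $\psi(a+r,a-r)=W(r^2)$ for a polynomial $W$. By monotonicity,

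$$W(0)=\psi(a,a)\le0. \tag{6}$$

*Step 1: growth of $W$.* Let $\alpha\le r\le a$. Write $a+r=\frac12\cosh^2u$, so that $u\le\sinh u=\sqrt{2(r-\alpha)}$. Apply (5) to $\psi(\cdot,\frac12)$, which is nonnegative on $[0,1]$. We get
$$0\le W(r^2)\le\psi(a+r,\tfrac12)\le e^{2du}\le e^{3d\sqrt{r-\alpha}}.$$
In particular, $|W(r^2)|\le e^{2d}$ for $r\in[\frac18,\frac38]$. The polynomial $r\mapsto W(r^2)$ has degree at most $d$, so for $r\ge\frac38$ (F3) gives
$$|W(r^2)|\le e^{2d}(16r)^d\le e^{8d\sqrt{2r/3}}\le e^{8d\sqrt{r-\alpha}}.$$
(The middle inequality holds at $r=\frac38$, and then follows by differentiating the logarithms.) Since $(r-\alpha)^2\le r^2-\alpha^2$ for $r\geq\alpha$, we have shown that
$$|W(x)|\le\exp\big(8d(x-\alpha^2)^{1/4}\big)\qquad\text{for }x\ge\alpha^2.$$

On $\mathbb C\setminus[\alpha^2,\infty)$ consider
$$W(z)\exp\big(-8\sqrt2\,d\,(\alpha^2-z)^{1/4}\big),$$
with the principal branch. We have $\operatorname{Re}(\alpha^2-z)^{1/4}\ge|\alpha^2-z|^{1/4}/\sqrt2$. Hence this holomorphic function tends to zero at infinity, and its boundary values on the cut have modulus at most $1$. The maximum principle yields

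$$|W(z)|\le\exp\big(12d\,|z-\alpha^2|^{1/4}\big)\qquad\forall\,z\in\mathbb C. \tag{7}$$

*Step 2: the case $d^2\alpha\le10^{-3}$.* By (7), $|W|\le e^{12}$ on the disc of radius $d^{-4}$ centred at $\alpha^2$. The Schwarz lemma gives
$$|W(0)-W(\alpha^2)|\le2e^{12}(d^2\alpha)^2<\tfrac12.$$
On $[0,\frac12]$ the polynomial $\psi(\frac12,\cdot)$ takes values in $[0,1]$. By Markov's inequality, its derivative there is at most $2d^2$. Therefore
$$W(\alpha^2)=\psi(\tfrac12,\tfrac12-2\alpha)\ge1-4d^2\alpha>\tfrac12.$$
Thus $W(0)>0$, contrary to (6).

*Step 3: the case of large $n$.* Since $d\sqrt\alpha\le\frac18\log n$, (7) gives $\psi(a,a)\ge-n^{3/2}$. Write $\frac12=a\cosh^2u$, so that $u\le\sqrt{\alpha/a}\le2\sqrt\alpha$. By Lemma 3.2, the measure $\nu=\theta\delta_{1/2}+(1-\theta)\delta_0$ is $d$-subordinate to $a$, where $\theta\ge e^{-4d\sqrt\alpha}\ge n^{-1/2}$.

Let $\xi_3,\dots,\xi_n$ be independent with law $\nu$. Let $\beta$ be the probability that fewer than two of them equal $\frac12$. If the variables are split into two nearly equal groups, this event forces one group to vanish entirely. So
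$$\beta\le2\exp\Big(-\frac{n-3}{2\sqrt n}\Big).$$
Outside this event, $Q(a,a,\xi_3,\dots,\xi_n)\ge\psi(\frac12,\frac12)=1$. In all cases, it is at least $\psi(a,a)$. By (4), applied in the last $n-2$ variables,
$$0=Q(a\mathbf 1)\ge\mathbb E\,Q(a,a,\xi_3,\dots,\xi_n)\ge1-\beta-\beta n^{3/2}.$$
This is false for all $n\ge n_0$, where $n_0\geq 4$ is an absolute constant.

Finally, take $c=\min\{1/64,\,10^{-3}/\log^2n_0\}$. Then Step 2 covers every $n<n_0$. □

For the upper bounds we need a convex majorant of $s^+$. It comes from a classical extremal property of the zeros of Legendre polynomials.

**Lemma 3.5:** *For each integer $m\ge1$ there is a polynomial $h_m$ of degree at most $m$, convex and strictly increasing on $[-1,1]$, such that $h_m(s)\ge s^+$ on $[-1,1]$ and $h_m(0)\le\pi^2/m^2$.*

**Proof:** Take $h_1(s)=1+s$. For $m\ge2$, let $k=\lfloor m/2\rfloor$, and let $L$ be the Legendre polynomial of degree $k$ for the interval $[-1,0]$. Its largest zero is $s_1=-\sin^2(\vartheta/2)$, where $0<\vartheta\le2\pi/(2k+1)$ by Bruns' inequality [14, Theorem 6.21.2]. Hence $|s_1|\le\pi^2/m^2$.

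Let $R$ be a multiple of $L(s)/(s-s_1)$ with $\int_{-1}^0R^2=1$, and put
$$h_m(s)=\int_{-1}^s(s-t)R(t)^2\,dt.$$
This polynomial has degree $2k$. On $[-1,1]$ it is nonnegative, convex and strictly increasing, and $h_m'(0)=1$. By convexity, $h_m(s)\ge h_m(0)+s\geq s$. Orthogonality gives $\int_{-1}^0(t-s_1)R(t)^2dt=0$, so $h_m(0)=|s_1|$. □

## 4. Setting of the Scalar Problem and Existence Theorem

Let $\mu$ be a Radon probability measure on $\mathcal K$, and let $d\ge q\ge1$ be integers. For $\eta\in[0,\zeta]$ define

$$P_{\eta,d}(y)=\int h_m(y-\eta)^q\,d\mu,\qquad m=\lfloor d/q\rfloor. \tag{8}$$

**Proposition 4.1:** *The polynomial $P_{\eta,d}$ belongs to $\mathcal P_d$ and is convex on $[0,\zeta]$. If $y\in[0,\zeta]$ and $P_{\eta,d}(y)\le P_{\eta,d}(\eta)$, then*

$$\|(y-\eta)^+\|_{L^q(\mu)}\le4\pi^2q^2/d^2. \tag{9}$$

**Proof:** The function $h_m^q$ is convex and increasing on $[-1,1]$, and $mq\le d$. Furthermore,
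$$\|(y-\eta)^+\|_{L^q(\mu)}^q\le P_{\eta,d}(y)\le P_{\eta,d}(\eta)=h_m(0)^q.$$
It remains to use Lemma 3.5 and $m\ge d/(2q)$. □

In the rest of this section and in Section 5, $Y=L^p(\Omega)$, where $\Omega\subset\mathbb R^N$ is open and nonempty. By homogeneity, we assume in the proofs that $\|\zeta\|=1$. Then $d\mu=\zeta^p\,dt$ is an atomless probability measure on $\Omega$. Division by $\zeta$ identifies $Y_\zeta$ with $L^\infty(\mu)$, and the norm of $Y$ with that of $L^p(\mu)$. We use (8) with this measure and with $q=\lceil p\rceil\le2p$. By (9),

$$\rho(P_{\eta,d},\eta)\le16\pi^2p^2\,\|\zeta\|/d^2. \tag{10}$$

**Theorem 4.2:** *Let $1<p<\infty$, let $X_{ad}$ be sequentially $\sigma$-compact, and let $f:X_{ad}\to[0,\zeta]$ be epi-l.s.c.*

*(i) For all $\eta\in[0,\zeta]$ and $d\ge\lceil p\rceil$, the problem (2) with $P=P_{\eta,d}$ has a solution, and all its solutions are $(\Lambda,\tau)$-efficient.*

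*(ii) Let $x^0$ be $(\Lambda,\tau)$-efficient, let $\eta=f(x^0)$, and let $x_d$ be any solutions from (i). Then $\|(f(x_d)-\eta)^+\|\le16\pi^2p^2\|\zeta\|/d^2$, and $f(x_d)\to f(x^0)$ in norm as $d\to\infty$.*

**Proof:** Part (i). The set $F=\operatorname{cl}_\tau f(X_{ad})$ is weakly compact and weakly metrizable. So each $y\in F$ is the weak limit of a sequence $f(x_k)$. Passing to a subsequence with $x_k\xrightarrow{\sigma}x$, we obtain $f(x)\le y$. Thus every point of $F$ lies above a value of $f$.

On $[0,\zeta]$ the polynomial $P=P_{\eta,d}$ is convex and norm continuous, hence weakly lower semicontinuous. It therefore attains its minimum on $F$. By the preceding paragraph, this minimum is attained at a value of $f$. Since $P$ is strictly increasing, each of its minimizers on $F$ is a minimal element of $F$.

Part (ii). The estimate is (10). Put $w_d=f(x_d)-\eta$. Since $w_d\le w_d^+$ and $w_d^+\to0$ in norm, each weak cluster point $y\in F$ of $f(x_d)$ satisfies $y\le\eta$. By efficiency, $y=\eta$. Hence $w_d\to0$ weakly, and
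$$\int|w_d|\,d\mu=2\int w_d^+\,d\mu-\int w_d\,d\mu\longrightarrow0.$$
As $|w_d|\le1$, it follows that $w_d\to0$ in $L^p(\mu)$. □

## 5. On the Exact Error of Quadratic and Polynomial Scalarization in $L^p$

For $a\in[0,1]$ put $\phi_a(s)=((s-a)^+)^p$. We call $g\in\mathcal G_d$ *admissible for $a$* if $g\ge\phi_a$ on $[0,1]$, and we define
$$\Gamma(a)=\inf\{g(a): g\text{ admissible for }a\},\qquad \kappa_{d,p}=\sup_{a\in[0,1]}\Gamma(a)^{1/p}.$$

**Theorem 5.1:** *For all $1\le p<\infty$, $d\ge1$ and $\zeta\in\Lambda\setminus\{0\}$,*
$$\varepsilon_d(L^p(\Omega),\zeta)=\kappa_{d,p}\,\|\zeta\|.$$
*The value is unchanged if only strictly increasing polynomials of integral form are allowed.*

**Proof:** *Upper bound.* Fix $\eta\in[0,\zeta]$ and $\delta>0$. Choose a simple function $\eta'$ with $\eta\le\eta'\le\min\{1,\eta+\delta\}$. For each value $a$ of $\eta'$, choose an admissible $g_a$ with $g_a(a)<\kappa_{d,p}^p+\delta$. By adding a small positive multiple of $s$, we may take $g_a$ strictly increasing. Put
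$$P(y)=\int g_{\eta'(t)}(y(t))\,d\mu(t).$$
If $y\in[0,\zeta]$ and $P(y)\le P(\eta)$, then
$$\|(y-\eta')^+\|^p\le P(y)\le P(\eta')\le\kappa_{d,p}^p+\delta.$$
Hence $\rho(P,\eta)\le(\kappa_{d,p}^p+\delta)^{1/p}+\delta$.

*Lower bound.* Fix $a$ and $\gamma$ with $0<\gamma<\Gamma(a)$. We first show that some measure $\nu$, $d$-subordinate to $a$, satisfies $\int\phi_a\,d\nu\ge\gamma$.

Let $B\subset\mathbb R^d\times\mathbb R$ be the convex hull of the curve
$$(s-a,\ s^2-a^2,\ \dots,\ s^d-a^d,\ \phi_a(s)),\qquad s\in[0,1].$$
It is compact and contains the origin. Let $C$ be the closed convex cone of all $z\in\mathbb R^d$ with $\sum z_ks^k\in\mathcal G_d$, and let
$$D=\{v:\langle z,v\rangle\le0\ \ \forall z\in C\}.$$
Any point of $B\cap(D\times[\gamma,\infty))$ provides the required $\nu$.

Suppose this intersection is empty. By strict separation, there is a functional $(v,t)\mapsto\beta t-\langle z,v\rangle$ whose maximum on $B$ is less than its infimum on $D\times[\gamma,\infty)$. That infimum is finite. So $\beta\ge0$, $z\in C$ by the bipolar theorem, and the infimum equals $\beta\gamma$. Since $0\in B$, we have $\beta>0$, and we normalize $\beta=1$. Then
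$$g(s)=\gamma+\sum z_k(s^k-a^k)$$
is admissible for $a$, and $g(a)=\gamma<\Gamma(a)$. This contradiction proves the existence of $\nu$.

Now let $0<\delta<\gamma$, let $A$ be the support of $\nu$, and put
$$G=\Big\{s\in A^n:\frac1n\sum_i\phi_a(s_i)\ge\gamma-\delta\Big\}.$$
By Hoeffding's inequality, $\nu^{\otimes n}(A^n\setminus G)\le e^{-2n\delta^2}$. So Lemma 3.3 applies for large $n$. Split $\Omega$ into $n$ sets of equal $\mu$-measure, with indicators $\zeta_i$. By (3), the constant $\eta=a$ and the set $S=\{\sum s_i\zeta_i:s\in G\}$ form an obstruction of size at least $(\gamma-\delta)^{1/p}$. Let $\delta\to0$ and $\gamma\to\Gamma(a)$, and take the supremum over $a$. □

**Corollary 5.2:** *Let $1\le p<\infty$.*

*(i) For $d=1$ and $d=2$,*
$$\kappa_{d,p}=\frac p{p+d}\Big(\frac d{p+d}\Big)^{d/p}.$$

*(ii) For all $d\ge1$,*
$$e^{-2}\tanh^2(p/d)\le\kappa_{d,p}\le\min\{1,\ 16\pi^2p^2/d^2\}.$$

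**Proof:** Part (i). Each $g\in\mathcal G_2$ has the form $g(0)+\alpha s^2+\beta(2s-s^2)$ with $\alpha,\beta\ge0$. If $g(0)\ge0$, it follows that $g(a)\ge a^2g(1)$. Similarly, $g(a)\ge ag(1)$ for nonnegative $g\in\mathcal G_1$. Hence $\Gamma(a)\ge a^d(1-a)^p$.

Conversely, for $a>0$ the polynomial $g(s)=s^d\max_{b\in[a,1]}(b-a)^p/b^d$ is admissible, and
$$g(a)=\max_{b\in[a,1]}b^p(a/b)^d(1-a/b)^p\le\max_{t\in[0,1]}t^d(1-t)^p.$$
Also $\Gamma(0)=0$, as $g(s)=s$ shows. Thus $\kappa_{d,p}^p=\max_t t^d(1-t)^p$, and this maximum is attained at $t=d/(p+d)$.

Part (ii). The upper bound follows from (10) if $d\ge\lceil p\rceil$, and is trivial otherwise. For the lower bound, take $u=p/d$, $a=\cosh^{-2}u$ and $b=1$ in Lemma 3.2. Every admissible $g$ satisfies
$$g(a)\ge\theta g(1)\ge e^{-2p}(1-a)^p=e^{-2p}\tanh^{2p}u.\qquad□$$

**Remark 1:** In $L^2$ with $\|\zeta\|=1$, the optimal error is $2/(3\sqrt3)$ for weighted sums and $1/4$ for quadratic scalarizations. The latter is attained by the weighted least-squares problem
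$$\text{Minimize }\|(1-\eta)f(x)\|^2_{L^2(\mu)}\ \text{ subject to }x\in X_{ad}.$$
Indeed, $(y-\eta)^+\le(1-\eta)y$ and $(1-\eta)\eta\le\frac14$. By Theorem 5.1, no increasing quadratic functional, however it couples different points of $\Omega$, has a better worst-case guarantee.

## 6. On Polynomial Scalarization in Banach Lattices

Let $\zeta_1,\dots,\zeta_n\in[0,\zeta]$ be disjoint, with $n\ge2$. By Theorem 3.4, the point $\eta=(\frac12-\alpha)\sum\zeta_i$ and the set $S=\{\zeta_i/2\}$ form an obstruction. In view of (3),

$$\varepsilon_d(Y,\zeta)\ge c\,\min\{1,(\log n)/d\}^2\,\min_i\|\zeta_i\|. \tag{11}$$

**Theorem 6.1:** *For all $n\ge2$ and $d\ge1$,*
$$\varepsilon_d(\ell_\infty^n,\mathbf 1)\asymp\min\{1,(\log n)/d\}^2.$$

**Proof:** The lower bound is (11). For the upper bound, let $\mu$ be the uniform measure on the coordinates, and let $q=\lceil\log n\rceil\le3\log n$. Then $\|y\|_\infty\le e\|y\|_{L^q(\mu)}$. Use (9) if $d\ge q$, and the trivial bound $1$ otherwise. □

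**Remark 2:** Consider a power sum $P(y)=\sum w_iy_i^d$ with $w_i\ge0$, and let $\eta=\frac12\mathbf 1$. Let $w_j$ be the smallest weight and $t=\min\{1,n^{1/d}/2\}$. Then $P(t\mathbf e_j)\le P(\eta)$, so
$$\rho(P,\eta)\ge t-\tfrac12\ge\tfrac12\min\{1,(\log n)/d\}.$$
Thus, for a small error $\varepsilon$, power sums need degree of order at least $\varepsilon^{-1}\log n$, whereas the optimal degree has order $\varepsilon^{-1/2}\log n$.

**Lemma 6.2:** *For all $d\ge1$ and $a\in(0,1)$ there is an $n$ with the following property. In any Banach lattice, any disjoint $\zeta_1,\dots,\zeta_n\in[0,\zeta]$ give an obstruction of degree $d$ and size at least $(1-a)\min_i\|\zeta_i\|$.*

**Proof:** By Lemma 3.2, $\nu=\theta\delta_1+(1-\theta)\delta_0$ is $d$-subordinate to $a$ for some $\theta\in(0,1)$. The complement of $G=\{0,1\}^n\setminus\{0\}$ has measure $(1-\theta)^n$, so Lemma 3.3 applies for large $n$. Take $\eta=a\sum\zeta_i$ and $S=\{\sum s_i\zeta_i:s\in G\}$, and use (3). □

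**Theorem 6.3:** *For a Banach lattice $Y$, the following are equivalent:*

*(a) the cone $\Lambda$ is Daniell;*

*(b) $\varepsilon_d(Y,\zeta)\to0$ as $d\to\infty$ for every $\zeta\in\Lambda\setminus\{0\}$.*

*Moreover, $\varepsilon_d(C(\mathcal K),1)=1$ for every infinite compact Hausdorff space $\mathcal K$ and every $d$.*

**Proof:** Assume (a). Let $0<\delta<\|\zeta\|$, and take $\varphi$ from (F1). Then $\varphi(\zeta)>0$. On $Y_\zeta$, the functional $\varphi/\varphi(\zeta)$ is integration against a Radon probability measure $\mu$. Since $(y-\eta)^+\in[0,\zeta]$ for $y,\eta\in[0,\zeta]$, inequality (9) with $q=1$ gives
$$\varepsilon_d(Y,\zeta)\le4\pi^2\varphi(\zeta)/d^2+\delta.$$
This proves (b).

If (a) fails, then by (F1) some interval $[0,\zeta]$ contains infinitely many disjoint elements of norm at least some $\delta>0$. Lemma 6.2, with $a\to0$, gives $\varepsilon_d(Y,\zeta)\ge\delta$ for all $d$.

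For infinite $\mathcal K$, the interval $[0,1]$ of $C(\mathcal K)$ contains infinitely many disjoint functions of norm $1$. So the same argument applies with $\delta=1$. □

**Remark 3:** If $\zeta$ is an interior point of $\Lambda$, then $Y=Y_\zeta=C(\mathcal K)$ with an equivalent norm. Hence $\inf_d\varepsilon_d(Y,\zeta)>0$ when $Y$ is infinite-dimensional. Among infinite-dimensional Banach lattices, only those with non-solid cones can satisfy (b).

The last theorem shows that only one uniform rate of convergence is possible.

**Theorem 6.4:** *Let $Y$ be a Banach lattice of dimension at least two.*

*(i) If $Y$ has finite cotype, then*
$$c_1d^{-2}\le E_d(Y)\le C_Yd^{-2}\qquad\forall\,d\ge1,$$
*where $c_1>0$ is absolute and $C_Y$ depends only on $Y$.*

*(ii) Otherwise, $E_d(Y)=1$ for all $d\ge1$.*

**Proof:** Part (i). By (F2), $Y$ is $q$-concave with some constant $M$. Let $\|\zeta\|=1$. For $y_1,\dots,y_k\in Y_\zeta=C(\mathcal K)$,
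$$\Big(\sum\|y_i\|^q\Big)^{1/q}\le M\max_{t\in\mathcal K}\Big(\sum|y_i(t)|^q\Big)^{1/q}.$$
So the inclusion $C(\mathcal K)\to Y$ is $q$-summing with constant at most $M$. By Pietsch's domination theorem [15, Chapter 2], there is a Radon probability measure $\mu$ on $\mathcal K$ with $\|y\|\le M\|y\|_{L^q(\mu)}$ on $Y_\zeta$. This factorization argument is due to Maurey; see [12, Section 1.d].

Apply (9) with the exponent $\lceil q\rceil$. We obtain $E_d(Y)\le4\pi^2M\lceil q\rceil^2/d^2$ for $d\geq\lceil q\rceil$, and this bound is trivial for smaller $d$.

Since $\dim Y\ge2$, there are disjoint $\zeta_1,\zeta_2\in\Lambda$ of norm $1$. Their sum $\zeta$ has norm at most $2$. By (11) and homogeneity, $E_d(Y)\ge c(\log2)^2/(2d^2)$.

Part (ii). Fix $d$, $a\in(0,1)$ and $\delta>0$, and take $n$ from Lemma 6.2. Choose $\zeta_1,\dots,\zeta_n$ as in (F2), and put $\zeta=\sum\zeta_i$. Then $\varepsilon_d(Y,\zeta)\ge1-a$ and $\|\zeta\|\le1+\delta$. Hence $E_d(Y)\ge(1-a)/(1+\delta)$. Letting $a,\delta\to0$ completes the proof. □

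**Remark 4:** The lattice $c_0$ has a Daniell cone but does not have finite cotype. There, polynomial scalarization converges on each order interval, but not uniformly over $\|\zeta\|=1$.
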